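# Clipped Duality Gaps Allow Fixed-Accuracy SVM Training with Õ(n^{1/3}) Ridge Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinwart, Hush and Scovel stop their solver for support vector machines without offset on a clipped duality gap. We prove that this choice changes the complexity of training. For every kernel with $k(x,x)\le1$ and every training set of size $n$, a deterministic algorithm in exact arithmetic meets their criterion with tolerance $\varepsilon$ after $O((n/\varepsilon)^{1/3}L^{5/3}+L^3/\varepsilon)$ weighted kernel ridge regressions. Here $L$ is logarithmic in $n$, $1/\varepsilon$ and the inverse regularization parameter $1/\lambda$. The corresponding bound for interior point methods is $O(\sqrt n\,L)$.

We then consider deterministic solvers that access the kernel matrix only through such regressions and matrix-vector products. For these, the exponent $1/3$ is optimal when $\lambda\le n^{-2}$, while the ordinary duality gap requires $\Omega(\sqrt n)$ queries when $\lambda\le n^{-3}$. Both lower bounds use the linear kernel and hold for $\varepsilon=1/2$.

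**Keywords:** support vector machines, stopping criteria, interior point methods, oracle complexity

## 1. Introduction

The sign of a decision function does not change when its values are clipped to $[-1,1]$. Steinwart et al. (2007) showed that the learning guarantees of support vector machines (SVMs) only require the *clipped* function to compete with the optimal regularized risk. Steinwart et al. (2011) turned this into a stopping criterion, the clipped duality gap, and found that it saves iterations when the regularization parameter $\lambda$ is small. Their convergence proof, however, bounds the clipped gap by the ordinary one. It therefore leaves open whether the problem that statistics asks us to solve is easier than the convex program defining the SVM.

The question is most interesting for small $\lambda$. Coordinate methods, accelerated or not, have iteration bounds polynomial in $1/\lambda$, see Shalev-Shwartz and Zhang (2013, 2016). The same holds for the parallel algorithms of Long and Servedio (2013) and Karmarkar et al. (2026), which have depth $\tilde O(\gamma^{-1})$ and $\tilde O(\gamma^{-2/3})$ on data with margin $\gamma$. Interior point methods depend only logarithmically on $1/\lambda$, but their guarantee is $\tilde O(\sqrt n)$ linear systems for $n$ samples, see Monteiro and Adler (1989). For linear programs, Lee and Sidford (2014) replace $n$ by the rank, and Vladu (2025) obtains $\tilde O(n^{1/3})$ for quadratic programs with M-matrices.

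The exponent $1/3$ is also known for approximate $\ell_1$ and $\ell_\infty$ regression, see Chin et al. (2013) and Ene and Vladu (2019). These results do not cover the hinge loss, which is one-sided, so that margins as large as $\lambda^{-1/2}$ incur no loss.

We show that, for fixed accuracy and every bounded kernel, the clipped criterion can be met with $\tilde O(n^{1/3})$ linear systems. The dependence on $1/\lambda$ is polylogarithmic, and each system is a weighted kernel ridge regression. In particular, given strictly feasible linear inequalities, one can satisfy 99% of them with $\tilde O(n^{1/3})$ linear systems and polylogarithmic dependence on the margin. We also show that deterministic black-box solvers cannot improve the exponent. The same tools show that such solvers need $\Omega(\sqrt n)$ queries without clipping, so the gain is due to the stopping criterion.

Our algorithm follows the primal-dual affine scaling direction of Monteiro et al. (1990). When a few samples force a short step, it makes their coordinates stiffer, and an energy argument limits how often this happens. That argument comes from the network flow algorithms of Christiano et al. (2011), Mądry (2013) and Cohen et al. (2017), and it is also used by Vladu (2025). Stiffening perturbs the problem, and the flow algorithms rely on special structure to control or repair the perturbation. Our point is that the clipped gap needs no repair: a sample whose margin constraint has been relaxed, by however much, has loss at most 2. Perturbations at the upper bounds of the dual variables are not forgiven by clipping and need a separate device.

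All results count linear systems, which governs parallel depth. We do not claim a better sequential run time for dense kernel matrices.

Section 2 recalls the two stopping criteria. Section 3 describes the algorithm, and Section 4 analyzes it. The lower bounds are in Section 5, and Section 6 concludes.

## 2. The Optimization Problem and Its Stopping Criteria

Let $(x_1,y_1),\dots,(x_n,y_n)$ be samples with $y_i\in\{-1,1\}$. Let $k$ be a kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $H$. We write $[t]_a^b:=\max\{a,\min\{b,t\}\}$ and $e:=(1,\dots,1)$. For $\lambda\in(0,1]$, the SVM without offset has optimal value
$$P^*:=\min_{f\in H}\ \lambda\|f\|_H^2+\mathcal R(f),\qquad \mathcal R(f):=\frac1n\sum_{i=1}^n[1-y_if(x_i)]_0^\infty .$$
With $C:=1/(2\lambda n)$ and $K_{i,j}:=y_iy_jk(x_i,x_j)$, the dual problem is to maximize
$$W(\alpha):=\langle e,\alpha\rangle-\tfrac12\langle\alpha,K\alpha\rangle,\qquad\alpha\in[0,C]^n .$$
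Every $\alpha\in\mathbb R^n$ defines a function $f_\alpha:=\sum_i\alpha_iy_ik(x_i,\cdot)$, whose vector of margins $y_if_\alpha(x_i)$ is $K\alpha$.

Following Steinwart et al. (2011), the ordinary and the clipped duality gap are
$$\operatorname{gap}(\alpha):=\sum_{i=1}^n\Big(C[\nabla W_i(\alpha)]_0^\infty-\alpha_i\nabla W_i(\alpha)\Big),\qquad S(\alpha):=\sum_{i=1}^n\Big(C[\nabla W_i(\alpha)]_0^2-\alpha_i\nabla W_i(\alpha)\Big).$$
For $\alpha\in[0,C]^n$, weak duality gives $2\lambda W(\alpha)\le P^*$. Hence $\operatorname{gap}(\alpha)\le\varepsilon/(2\lambda)$ implies that $f=f_\alpha$ satisfies
$$\lambda\|f\|_H^2+\mathcal R(f)\le P^*+\varepsilon, \tag{1}$$
while the clipped criterion $S(\alpha)\le\varepsilon/(2\lambda)$ implies
$$\lambda\|f\|_H^2+\mathcal R([f]_{-1}^1)\le P^*+\varepsilon. \tag{2}$$

By a *ridge regression* we mean the computation of $(K+D)^{-1}b$ for one vector $b$ and one diagonal matrix $D$ with positive diagonal entries $D_i$.

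## 3. The Algorithm

We use the normalized variables $a:=\alpha/C$, and write $Q:=CK$ and $g:=e-Qa=\nabla W(\alpha)$. The clipped criterion then reads
$$\sum_{i=1}^n\big([g_i]_0^2-a_ig_i\big)\le\varepsilon n. \tag{3}$$
For $\varepsilon\in(0,1]$ we fix
$$\kappa:=\frac{\varepsilon}{100},\quad L:=\ln\frac{5n}{\lambda\kappa},\quad\eta:=\frac\kappa L,\quad A:=\frac{600L}{\eta},\quad\delta:=\min\Big\{(An)^{-1/3},\frac1{32A}\Big\}.$$
Note that $L>6$.

### 3.1 A Soft Upper Bound

The constraint $a_i\ge0$ is handled by the usual logarithmic barrier. For the constraint $a_i\le1$ we use
$$h(u):=\max\{1-\kappa-u,\ \eta\},\qquad\psi(u):=\frac1{1-\kappa}\exp\int_0^u\frac{dz}{h(z)} .$$
For $u\le1-\kappa-\eta$ we have $\psi=1/h$, the derivative of a logarithmic barrier. Beyond this point $\psi$ grows exponentially. In particular, $h\psi\ge1$ everywhere and $\psi(1)\ge\exp(L)$. The function $h$ replaces the distance to the upper bound, and it never falls below $\eta$.

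A *state* consists of a number $\mu>0$ and positive vectors $a,c,\omega\in\mathbb R^n$. The multipliers of the lower bounds are $\omega_i$, and those of the upper bounds are $\xi_i:=\mu c_i\psi(a_i)$. We define $r,s,w\in\mathbb R^{2n}$ by
$$r_i:=a_i,\quad r_{n+i}:=h(a_i),\qquad s_i:=\omega_i,\quad s_{n+i}:=\xi_i,\qquad w_j:=\frac{r_js_j}{\mu}.$$
In Sections 3 and 4, the index $i$ ranges over $1,\dots,n$ and $j$ over $1,\dots,2n$.

### 3.2 Initialization

We start with $\mu:=2/\lambda$, $a:=e/2$, $c:=3e$ and $\omega:=\xi-g$. Since $|g_i|\le1+1/(4\lambda)\le\mu$ and $6\le\xi_i/\mu\le7$, we have $2\le w_i\le4$ and $w_{n+i}=3$. The quantity
$$G:=\sum_{i=1}^n(w_i+c_i)$$
is thus at most $7n$ initially.

### 3.3 The Iteration

**Algorithm 1.** Initialize as above. While $\mu>\kappa$, compute the next state, denoted by primes, as follows.

1. Solve $\big(Q+\operatorname{diag}(\omega_i/a_i+\xi_i/h(a_i))\big)v=\xi-\omega$.
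2. Put $p_i:=1+v_i/a_i$, $\ p_{n+i}:=1-v_i/h(a_i)$ and $M:=\{j:|p_j|>A\}$.
3. Put $t:=\delta$ if $\|p\|_\infty\le1/(32\delta)$, and $t:=0$ otherwise.
4. Put $a':=a+tv$, $\ \mu':=\mu\exp(-t)$, $\ \hat\omega_i:=\omega_i(1-tp_i)$ and $\hat\xi_i:=\xi_i(1-tp_{n+i})$.
5. Put $c_i':=2c_i$ if $n+i\in M$, and $c_i':=c_i$ otherwise. This determines $\xi_i'=\mu'c_i'\psi(a_i')$.
6. Put $\bar\omega_i:=2\hat\omega_i$ if $i\in M$, and $\bar\omega_i:=\max\{\hat\omega_i,\mu'/a_i'\}$ otherwise. Finally, put $\omega':=\bar\omega+\xi'-\hat\xi$.

On termination, return $\alpha:=Ca$.

Each iteration needs one ridge regression and $O(n)$ further operations. The system in step 1 is equivalent to
$$(Qv)_i+\omega_ip_i-\xi_ip_{n+i}=0,\qquad i=1,\dots,n. \tag{4}$$

We call sample $i$ *abandoned* once $\bar\omega_i>\hat\omega_i$ has occurred in some iteration. By (4), we have $\hat\xi-\hat\omega=\xi-\omega-tQv$. Moreover, $g'=g-tQv$ and $\xi'-\omega'=\hat\xi-\bar\omega$. Every state therefore satisfies
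$$g_i\ge\xi_i-\omega_i,\quad\text{with equality unless $i$ is abandoned.} \tag{5}$$
So stiffening a lower bound relaxes the margin constraint of that sample. Stiffening an upper bound instead raises both of its multipliers by the same amount.

## 4. Convergence Analysis

For a given iteration we write $\theta_j:=t(1+|p_j|)$. Step 3 ensures $\theta_j\le1/16$. The first lemma shows, by induction, that all states are well defined and satisfy $w_j\ge1$.

**Lemma 1** *Consider an iteration that starts from a state with $w_j\ge1$ for all $j$.*

*(i) We have $|r_j'/r_j-1|\le\theta_j$, $\ s_j'\ge(1-\theta_j)s_j$ and $w_j'\ge1$. For $j\in M$ we have $s_j'\ge2(1-\theta_j)s_j$.*

*(ii) The number $\hat w_i:=a_i'\hat\omega_i/\mu'$ satisfies $(1-2\theta_i^2)w_i\le\hat w_i\le\min\{w_i,w_i'\}$.*

*(iii) If $a\in(0,1]^n$, then*
$$G'\le G+\frac1\eta\Big(2\sum_{j\in M}w_j+4\sum_jw_j\theta_j^2\Big).$$

**Proof** The bound on $r_j'$ follows from the definition of $p$ and the fact that $h$ is 1-Lipschitz. Next,
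$$\hat w_i/w_i=\big(1+t(p_i-1)\big)(1-tp_i)\exp(t).$$
Since $\exp(u-u^2)\le1+u\le\exp(u)$ for $|u|\le1/2$, this ratio lies in $[1-2\theta_i^2,1]$.

Now put $\tilde\xi_i:=\mu'c_i\psi(a_i')$ and $\theta:=\theta_{n+i}$. From $(a_i'-a_i)/h(a_i)=t(1-p_{n+i})$ we get
$$\ln\frac{\tilde\xi_i}{\xi_i}=-tp_{n+i}+\int_{a_i}^{a_i'}\Big(\frac1{h(u)}-\frac1{h(a_i)}\Big)du .$$
The integral is nonnegative because $1/h$ is nondecreasing. It is at most $\theta^2/(1-\theta)$ because $h$ is 1-Lipschitz. The logarithm thus has absolute value at most $16\theta/15$, and $1+u\le\exp(u)\le1+u+u^2$ yields
$$0\le\tilde\xi_i-\hat\xi_i\le3\theta^2\xi_i,\qquad\tilde\xi_i\le1.1\,\xi_i. \tag{6}$$
Hence $\xi_i'\ge\hat\xi_i$, with an extra factor 2 if $n+i\in M$, and so $\omega_i'\ge\bar\omega_i$. This gives the bounds on $s_j'$ and completes (ii). Furthermore, $w_i'\ge1$ follows from step 6 and (ii), while $w_{n+i}'\ge c_i'\ge1$ follows from $h\psi\ge1$.

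For (iii), observe that $a_i'\bar\omega_i/\mu'$ is at most $w_i$ if $i\notin M$, and at most $2w_i$ otherwise. Also, $a_i'/\mu'\le1.1/\mu$ and $\xi_i/\mu\le w_{n+i}/\eta$. By (6),
$$\frac{a_i'(\xi_i'-\hat\xi_i)}{\mu'}\le\frac{1.1\,w_{n+i}}{\eta}\big(3\theta_{n+i}^2+1.1\cdot\mathbf 1_{n+i\in M}\big).$$
Finally, $c_i'-c_i\le w_{n+i}\mathbf 1_{n+i\in M}$. Summing over $i$ and using $\eta\le1/100$ gives the assertion. ■

The next lemma shows that the soft upper bound suffices as long as $G$ stays small.

**Lemma 2** *If a state of the algorithm satisfies $a\in(0,2]^n$ and $G\le9n$, then*
$$a\in(0,1)^n,\qquad\sum_ia_i\xi_i\le9n\mu+2n,\qquad\sum_jw_j\le11n .$$

**Proof** Since $Q$ is positive semidefinite, $\langle a,g\rangle\le\langle a,e\rangle\le2n$. Together with (5) and $\sum_ia_i\omega_i\le\mu G$, this gives the second claim.

Every state has $\mu\ge\kappa/2$. If some $a_i\ge1$, then $a_i\xi_i\ge\mu\exp(L)$, and hence $\exp(L)\le9n+4n/\kappa<5n/\kappa$. This contradicts the definition of $L$.

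If $a_i\le1-\kappa-\eta$, then $w_{n+i}=c_i$. Otherwise $a_i\ge1/2$ and $w_{n+i}\le2\eta a_i\xi_i/\mu$. Therefore $\sum_jw_j\le G+2\eta(9n+4n/\kappa)\le11n$. ■

We now come to the energy. For $u\in\mathbb R^n$ put $\ell_i(u):=u_i$ and $\ell_{n+i}(u):=-u_i$. With $R_j:=s_j/r_j$, define
$$E:=\frac1\mu\min_{u\in\mathbb R^n}\Big(\langle u,Qu\rangle+\sum_jR_j\big(r_j+\ell_j(u)\big)^2\Big).$$
We have $r_j+\ell_j(v)=r_jp_j$, so (4) says that the minimum is attained at $v$. Comparing with $u=0$ gives
$$\sum_jw_jp_j^2\le E\le\sum_jw_j. \tag{7}$$

**Lemma 3** *If $\sum_jw_j\le11n$, then*
$$E'\ge E+\frac14\sum_{j\in M}w_jp_j^2-110\,tAn .$$

**Proof** For every $u$ we have
$$\langle u,Qu\rangle\ge2\langle u,Qv\rangle-\langle v,Qv\rangle,\qquad R_j'\big(r_j'+\ell_j(u)\big)^2\ge2s_jp_j\big(r_j'+\ell_j(u)\big)-\frac{s_j^2p_j^2}{R_j'} .$$
When we add these inequalities, the terms linear in $u$ cancel by (4). Hence
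$$\mu'E'\ge-\langle v,Qv\rangle+\sum_j\Big(2s_jp_jr_j'-\frac{s_j^2p_j^2}{R_j'}\Big).$$
Without the primes this is an equality, as the choice $u=v$ shows. Subtracting and using $\mu'\le\mu$, we obtain
$$E'-E\ge\sum_jw_j\Big[2p_j\Big(\frac{r_j'}{r_j}-1\Big)+p_j^2\Big(1-\frac{R_j}{R_j'}\Big)\Big].$$

For $j\in M$, Lemma 1 gives $R_j/R_j'\le17/30$. Since $|p_j|\ge1$, the bracket is at least $(13/30-1/8)p_j^2\ge p_j^2/4$.

For $j\notin M$, we have $R_j/R_j'\le1+3\theta_j$ and $\theta_j\le2tA$. The bracket is then at least $-2tA(1+4p_j^2)$. By (7), $\sum_jw_j(1+4p_j^2)\le55n$, and the assertion follows. ■

**Proposition 4** *Every state of Algorithm 1 satisfies $G\le9n$ and the conclusions of Lemma 2. At most $\eta n$ samples are abandoned, and at most $512000\,\delta^2ALn$ iterations have $t=0$.*

**Proof** Suppose that the first $m$ iterations start from states with $G\le9n$ and $a\in(0,1)^n$. This is true for $m=1$. Below, $\sum_{\rm it}$ denotes summation over these iterations. The initial value of $\mu$ and the stopping rule give $\sum_{\rm it}t\le L$.

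We apply Lemma 3 to the first $m-1$ iterations and (7) to the last. This yields
$$\sum_{\rm it}\sum_{j\in M}w_jp_j^2\le4(11n+110ALn)+11n\le500ALn. \tag{8}$$
Now $|p_j|>A$ on $M$, and (7) gives $\sum_jw_j\theta_j^2\le2t^2\sum_jw_j(1+p_j^2)\le44t^2n$. Consequently,
$$\sum_{\rm it}\sum_{j\in M}w_j\le\frac{500Ln}A,\qquad\sum_{\rm it}\sum_jw_j\theta_j^2\le44\delta Ln\le\frac{2Ln}A. \tag{9}$$
By Lemma 1, the state after iteration $m$ satisfies
$$G\le7n+\frac{1008Ln}{A\eta}\le9n$$
and $a\in(0,17/16]^n$. Lemma 2 then gives $a\in(0,1)^n$. This completes the induction, so (8) and (9) hold for every $m$.

A sample $i$ can be abandoned in two ways. The first is $i\in M$. Since $w_i\ge1$, this affects at most $500Ln/A$ samples by (9). The second is $\hat w_i<1$. As $w_i\ge2$ initially, Lemma 1(ii) then forces $\sum_{\rm it}2w_i\theta_i^2\ge1$, which by (9) happens for at most $4Ln/A$ samples. The total is at most $504Ln/A\le\eta n$.

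Finally, an iteration with $t=0$ has an index $j$ with $|p_j|>1/(32\delta)\ge A$. It contributes at least $(32\delta)^{-2}$ to (8), which bounds the number of such iterations. ■

We can now prove our main result.

**Theorem 5** *Let $k$ be a kernel with $k(x,x)\le1$, let $\lambda,\varepsilon\in(0,1]$, and put $L=\ln(500n/(\lambda\varepsilon))$. For every training set of size $n$, Algorithm 1, run in exact arithmetic, returns an $\alpha\in[0,C]^n$ with*
$$S(\alpha)\le\frac{\varepsilon}{2\lambda}.$$
*It uses one product with $K$ and*
$$O\Big((n/\varepsilon)^{1/3}L^{5/3}+L^3/\varepsilon\Big)$$
*ridge regressions, where the implied constant is absolute.*

**Proof** At most $L/\delta\le L(An)^{1/3}+32AL$ iterations have $t=\delta$. By Proposition 4, $O(L(An)^{1/3})$ iterations have $t=0$. Since $A=O(L^2/\varepsilon)$, the stated count follows.

The final state has $\mu\le\kappa$ and $a\in(0,1)^n$. By (5), the $i$-th term of (3) is at most $a_i\omega_i+(1-a_i)\xi_i$ if $i$ is not abandoned. If $i$ is abandoned, it is at most $a_i\omega_i+2$. This is the only place where clipping is used. Since $(1-\kappa)(1-a_i)\le h(a_i)+\kappa a_i$, Lemma 2 and Proposition 4 bound the left side of (3) by
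$$\frac1{1-\kappa}\Big(\mu\sum_jw_j+\kappa\sum_ia_i\xi_i\Big)+2\eta n\le14\kappa n\le\varepsilon n .\qquad■$$

Up to logarithmic factors, the bound is $(n/\varepsilon)^{1/3}$ for $\varepsilon\ge n^{-1/2}$. It thus improves on $\sqrt n$ for all tolerances that are polynomially larger than $n^{-1/2}$.

**Corollary 6** *Let $\varepsilon,\gamma\in(0,1)$, and let $x_1,\dots,x_n$ lie in the unit ball of $\mathbb R^d$. Suppose that some unit vector $u^*$ satisfies $y_i\langle u^*,x_i\rangle\ge\gamma$ for all $i$. Given $\gamma$, a vector $u$ with $y_i\langle u,x_i\rangle>0$ for all but $\varepsilon n$ indices can be computed with*
$$O\Big(\big((n/\varepsilon)^{1/3}+1/\varepsilon\big)\ln^3\frac{2n}{\varepsilon\gamma}\Big)$$
*ridge regressions.*

**Proof** Apply Theorem 5 to the linear kernel, with $\lambda=\varepsilon\gamma^2/2$ and tolerance $\varepsilon/2$. The vector $u^*/\gamma$ shows $P^*\le\varepsilon/2$, so the clipped risk of the output is at most $\varepsilon$ by (2). Every violated inequality contributes at least $1/n$ to this risk. ■

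For fixed accuracy and confidence, $n=O(d)$ samples give uniform convergence over halfspaces. A halfspace with margin $\gamma$ can therefore be learned, with a halfspace as hypothesis, from $O(d^{1/3}\ln^3(2d/\gamma))$ linear systems. Each of them has polylogarithmic arithmetic depth by Csanky (1976). The method of Lee and Sidford (2014) gives $\tilde O(\sqrt d)$ systems for this task.

## 5. Lower Bounds

A *ridge solver* is a deterministic procedure that knows $n$, $\lambda$, $\varepsilon$ and the labels. It accesses $K$ only by queries, each of which returns either $Kb$ or $(K+D)^{-1}b$ for a vector $b$ and a positive diagonal $D$ of its choice. Other computation is free. The output is $f_\beta$ for some $\beta\in\mathbb R^n$, which need not be feasible. Algorithm 1 is a ridge solver, and so are the standard path-following methods.

We use a resisting oracle in the sense of Nemirovski and Yudin (1983). The symbols introduced in Sections 3 and 4 are now free again.

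### 5.1 Answering a Query

Fix a diagonal matrix $\Gamma$ with diagonal entries in $(0,1]$, and let $P$ be the orthogonal projection onto a subspace $\bar V\subset\mathbb R^n$. The points $x_i:=y_iP\Gamma e_i$, where $e_i$ is the $i$-th unit vector, lie in the unit ball. For the linear kernel they give $K=\Gamma P\Gamma$.

A *splitting query* $(D,b)$ returns the unique $v\in\bar V$ and $u\in\bar V^\perp$ with $b=v+Du$. One splitting query simulates any query of a ridge solver. Indeed, $D=I$ yields $Pb$. The query $\big((I+D)^{-1}D,(I+D)^{-1}b\big)$ yields $v+u=(P+D)^{-1}b$. Finally, $(K+D)^{-1}=\Gamma^{-1}(P+\Gamma^{-2}D)^{-1}\Gamma^{-1}$.

We append the query $K\beta$ to each run, and let $T$ be a bound on the total number of queries. The adversary maintains growing subspaces $V\perp N$, initially $\{0\}$, and answers each query with $v\in V$ and $u\in N$. At the end, every $\bar V$ with $V\subset\bar V\subset N^\perp$ is consistent with all answers, and
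$$K\beta\in\Gamma V. \tag{10}$$
The adversary also maintains a positive vector $z\perp N$, which will separate the data, and a subspace $U\perp V$, which will show that the output is poor.

For a query $(D,b)$ we write $Y:=V+DN+\mathbb Rb$ and $\langle v,v'\rangle_*:=\sum_iv_iv_i'/D_i$. The associated distance is $\operatorname{dist}_*$. The symbol $\perp$ refers to the standard inner product.

**Lemma 7** *Let $V\perp N$, $U\perp V$ and $z\perp N$. Suppose that $\zeta:=\operatorname{dist}_*(z,Y+DU)>0$ and*
$$8|\langle q,z\rangle|\le\zeta\cdot\operatorname{dist}_*(Dq,Y+\mathbb Rz),\qquad q\in U. \tag{11}$$
*Then $V$ and $N$ can be enlarged by at most one dimension each, so that the three orthogonality relations persist and $b\in V+DN$.*

**Proof** In this proof, norms and projections are taken in $\langle\cdot,\cdot\rangle_*$. Note that $\langle v,Du\rangle_*=\langle v,u\rangle$. Let $b_0$, $z_0$ and $U_0$ be the projections of $b$, $z$ and $DU$ onto the orthogonal complement $H_0$ of $V+DN$. The projection changes $z$ by an element of $V$, and $Dq$ by an element of $DN$. Hence it preserves their inner product, and (11) becomes
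$$8|\langle q,z_0\rangle_*|\le\zeta\cdot\operatorname{dist}_*(q,\mathbb Rb_0+\mathbb Rz_0),\qquad q\in U_0 .$$

Write $b_0=q_1+b_1$ and $z_0=q_2+\vartheta b_1+z_1$. Here $q_1,q_2\in U_0$, the vector $b_1$ is orthogonal to $U_0$, and $z_1$ is orthogonal to $U_0+\mathbb Rb_1$. Thus $\|z_1\|_*=\zeta$. Put $\sigma:=\|b_1\|_*$ and $m:=\langle q_1,q_2\rangle_*$. We apply the displayed inequality to $q_1$, to $q_2$, and to $\vartheta q_1-q_2=\vartheta b_0-z_0+z_1$. This gives, in turn,
$$|m|\le\zeta\sigma/8,\qquad\|q_2\|_*\le\zeta/8,\qquad\vartheta m\le\|q_2\|_*^2+\zeta^2/8\le9\zeta^2/64 .$$

We claim that some $v\in\mathbb Rb_1+\mathbb Rz_1$ satisfies
$$\|v-b_1/2\|_*=\sigma/2,\qquad\langle v,z_0\rangle_*=\langle b_0,z_0\rangle_*=m+\vartheta\sigma^2 .$$
If $\sigma=0$, then $m=0$ and $v=0$ works. Otherwise the first equation describes a circle. On it, $\langle v,z_0\rangle_*$ takes every value within distance $\frac\sigma2\sqrt{\vartheta^2\sigma^2+\zeta^2}$ of $\vartheta\sigma^2/2$. The required value is among these if $4m^2+4\vartheta m\sigma^2\le\zeta^2\sigma^2$, and this follows from the bounds above.

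Define $u$ by $Du=b_0-v$. Both $v$ and $Du$ lie in $H_0$, so $v\perp N$ and $u\perp V$. The two equations give $u\perp v$ and $u\perp z$. Since $v$ is orthogonal to $U_0$, we also have $v\perp U$. It remains to add $v$ to $V$ and $u$ to $N$. ■

### 5.2 Two Selection Lemmata

To secure (11), the adversary will add large positive entries to $z$. The damage to its other entries is measured by
$$\Phi(z):=\sum_{i=1}^n\min\{(z_i-1)^2,1/4\}.$$
We write $\|g\|_J^2:=\sum_{i\in J}g_i^2$. The next two proofs use standard devices, namely maximal determinants and leverage score sampling, compare Avron and Boutsidis (2013) and Spielman and Srivastava (2011).

**Lemma 8** *Let $r,\rho$ be positive integers, and let $\mathcal L\subset\mathbb R^n$ be a subspace of dimension at most $r$ that contains $z$ and $e$. Let $I$ be an index set with $|I|>8r\rho$ and $|z_i-1|<1/2$ on $I$. Then there are a vector $\Delta\perp\mathcal L$ supported on $I$ and a set $J\subset I$ of size $2r+1$ such that:*

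*(i) $\Delta_j=\rho$ for one $j\in J$, and $|\Delta_i|\le1/4$ for $i\ne j$;*

*(ii) $\Phi(z+\Delta)\le\Phi(z)+2\rho$;*

*(iii) $\|\Delta-g\|_J^2\ge\rho^2/2$ for all $g\in\mathcal L$.*

**Proof** Let $\phi_i\in\mathbb R^r$ be the rows of a matrix whose columns span $\mathcal L$. Successively choose disjoint sets $J_1,\dots,J_{4\rho}\subset I$ of size $2r$. Each $J_l$ maximizes the determinant of $B_l:=\sum_{i\in J_l}\phi_i\phi_i^{\top}$, viewed as an operator on the span of the rows still available. Let $j\in I$ be an index that is never chosen.

Fix $l$ and put $B:=B_l+\phi_j\phi_j^\top$. Deleting an index $i\in J_l\cup\{j\}$ multiplies $\det B$ by $1-\phi_i^\top B^{-1}\phi_i$. The $2r+1$ numbers $\phi_i^\top B^{-1}\phi_i$ sum to at most $r$, and by maximality the one for $j$ is smallest. It is therefore below $1/2$, which implies $\phi_j^\top B_l^{-1}\phi_j\le1$.

Define $c^l_i:=\phi_i^\top B_l^{-1}\phi_j$ on $J_l$ and $c_i^l:=0$ elsewhere. If the available rows all vanish, take $c^l:=0$. Then $\|c^l\|_2\le1$ and $e_j-c^l\perp\mathcal L$. We put
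$$\Delta:=\frac14\sum_{l=1}^{4\rho}(e_j-c^l),\qquad J:=J_1\cup\{j\}.$$
Assertion (i) is clear, and $\sum_{i\ne j}\Delta_i^2\le\rho/4$. Since $\Delta\perp z-e$, we have $\sum_{i\ne j}(z_i-1)\Delta_i\le\rho/2$. Hence $\Phi$ increases by at most $\rho+\rho/4+1/4$, which proves (ii). Finally, $\langle\Delta-g,e_j-c^1\rangle\ge\rho$ and $\|e_j-c^1\|_2^2\le2$ give (iii). ■

**Lemma 9** *Let $\dim\mathcal L\le r$ with $r\ge1$, and let $|I|\ge s\ge16r^2$. Then there is a set $F\subset I$ with $|F|\le4s$ and $\|g\|_I^2\le(2|I|/s)\|g\|_F^2$ for all $g\in\mathcal L$.*

**Proof** Let $\phi_i$, $i\in I$, be the rows of an orthonormal basis of the restriction of $\mathcal L$ to $I$. Include each $i$ in $F$ independently with probability $\pi_i:=\min\{1,s/|I|+s\|\phi_i\|_2^2/r\}$. Then $\mathbb E|F|\le2s$, and in the Frobenius norm
$$\mathbb E\Big\|\sum_{i\in F}\frac{\phi_i\phi_i^\top}{\pi_i}-\mathrm{Id}\Big\|^2=\sum_{i\in I}\Big(\frac1{\pi_i}-1\Big)\|\phi_i\|_2^4\le\frac{r^2}s\le\frac1{16}.$$
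By Markov's inequality, some outcome has $|F|\le4s$ and deviation at most $1/2$. The assertion follows from $\pi_i\ge s/|I|$. ■

### 5.3 The Two Stopping Criteria

**Theorem 10** *There are constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\lambda\le n^{-2}$ and $\varepsilon\le1/2$. For every ridge solver making at most $c(n/\ln n)^{1/3}$ queries, there is a training set in the unit ball of $\mathbb R^n$ on which, for the linear kernel, the output violates (2).*

**Proof** Put $\Gamma:=I$, $T:=\lfloor c(n/\ln n)^{1/3}\rfloor+1$, $r:=3T$, $\nu:=10^5T$ and $s:=\nu^2$. The adversary keeps a set $\Lambda$ of at least $3n/4$ indices on which $|z_i-1|<1/2$. The space $U$ consists of all vectors supported on $\Lambda$. Initially $z=e$ and $\Lambda=\{1,\dots,n\}$.

*One query.* Given $(D,b)$, sort $\Lambda$ by increasing $D_i$. Cut it into consecutive blocks $I_0,\dots,I_m$ with $|I_l|=2^ls$ for $l<m$ and $2^ms\le|I_m|<3\cdot2^ms$. For large $n$ we have $1\le m\le\log_2n$. Put $\delta_l:=\min_{i\in I_l}D_i$.

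For $l=1,\dots,m$, apply Lemma 8 on $I_{l-1}$ with
$$\mathcal L:=Y+N+\mathbb Rz+\mathbb Re,\qquad\rho_l:=160\cdot2^l\nu .$$
This is possible because $\dim\mathcal L\le r$ and $\nu>2560r$. We obtain $\Delta^l$ and $J_l$, and put $z':=z+\sum_l\Delta^l$. Then $z'\perp N$.

Next, for $l=1,\dots,m$, apply Lemma 9 on $I_l$ with $\mathcal L':=D^{-1}(Y+\mathbb Rz')$ to obtain $F_l$. Remove from $\Lambda$ the sets $I_0$, $J_l$ and $F_l$, and all indices with $|z_i'-1|\ge1/2$. Let $U'\subset U$ be the resulting space.

We check the assumptions of Lemma 7 for $z'$ and $U'$. Elements of $U'$ vanish on $J_l$, where $D_i\le\delta_l$. Hence Lemma 8(iii) gives
$$\zeta^2\ge\sum_{l=1}^m\frac{\rho_l^2}{2\delta_l}.$$
Let $q\in U'$ and $g\in\mathcal L'$. As $q$ vanishes on $F_l$, we have
$$\|q\|_{I_l}\le\|q-g\|_{I_l}+\sqrt{2|I_l|/s}\,\|q-g\|_{F_l}\le3\sqrt{|I_l|/s}\,\|q-g\|_{I_l}.$$
It follows that $\sum_{i\in I_l}|q_i|\le9\cdot2^l\nu\|q-g\|_{I_l}$. Since $0<z_i'<3/2$ on the support of $q$, the Cauchy–Schwarz inequality yields
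$$|\langle q,z'\rangle|\le\frac{14}{160}\sum_{l=1}^m\rho_l\|q-g\|_{I_l}\le\frac{14\sqrt2}{160}\,\zeta\,\Big(\sum_{l=1}^m\delta_l\|q-g\|_{I_l}^2\Big)^{1/2}\le\frac\zeta8\|D(q-g)\|_* .$$
This is (11), so the query can be answered.

*The size of $\Lambda$.* In one query, the sets $I_0$, $J_l$ and $F_l$ contain at most $6s\log_2n$ indices. Over $T$ queries this is at most $n/5$, provided $c$ is small and $n$ is large. Moreover, $\sum_l\rho_l\le320n/\nu$, so $\Phi(z)\le640nT/\nu$ throughout. Entries outside $\Lambda$ never change again. Thus at most $4\Phi(z)\le0.03n$ indices are removed because $|z_i-1|\ge1/2$, and $|\Lambda|\ge3n/4$ is maintained.

*The training set.* At the end, take $\bar V:=V+\mathbb Rz$. By (10) and $U\perp V$, the output vanishes at all samples in $\Lambda$, so its clipped risk is at least $3/4$.

On the other hand, Lemma 8(i) shows that $z_i\ge1/4$ for all $i$ and
$$\|z\|_2^2\le4n+4T(320n/\nu)^2=o(n^2).$$
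The function $\langle4z,\cdot\rangle$ has margins $4z_i\ge1$. Hence $P^*\le16\lambda\|z\|_2^2<1/4$ for large $n$, and (2) fails. ■

For comparison, we record what the same lemmata give without clipping.

**Proposition 11** *There are constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\lambda\le n^{-3}$ and $\varepsilon\le1/2$. For every ridge solver making at most $c\sqrt n$ queries, there is a training set in the unit ball of $\mathbb R^n$ on which, for the linear kernel, the output violates (1).*

**Proof** Put $T:=\lfloor c\sqrt n\rfloor+1$, $r:=7T$ and $\rho:=\lceil4\sqrt n\rceil$. Let $\Gamma_{i,i}:=1$ for $i\le n/4$ and $\Gamma_{i,i}:=1/(2\rho)$ otherwise. The adversary uses $U=\mathbb Rq$, starts with $z=q=e$, and maintains $\langle q,z\rangle=n$.

Call $i\le n/4$ *available* if $|z_i-1|<1/2$ and $|q_i-1|<1/2$. Given a query, split the available indices at a median $\delta$ of their $D_i$ into halves $I_-$ and $I_+$, so that $D_i\le\delta$ on $I_-$ and $D_i\ge\delta$ on $I_+$. Let
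$$\mathcal L_0:=Y+\mathbb Rz+\mathbb RDq,\qquad\mathcal L:=\mathcal L_0+D^{-1}\mathcal L_0+\mathbb Re .$$
Apply Lemma 8 to $z$ on $I_-$ and to $q$ on $I_+$, and call the perturbed vectors $z'$ and $q'$. By Lemma 8(ii), at most $16\rho T$ indices become unavailable during the run. For small $c$ and large $n$, both halves therefore contain at least $n/20>8r\rho$ indices, as the lemma requires.

The perturbations have disjoint supports and are orthogonal to $V$, $N$, $z$ and $q$. Hence $z'\perp N$, $q'\perp V$ and $\langle q',z'\rangle=n$. By Lemma 8(iii),
$$\operatorname{dist}_*(z',Y+\mathbb RDq')^2\ge\frac{\rho^2}{2\delta},\qquad\operatorname{dist}_*(Dq',Y+\mathbb Rz')^2\ge\frac{\delta\rho^2}2 .$$
The product of the two distances is at least $8n$, so Lemma 7 answers the query.

At the end, take $\bar V:=V+\mathbb Rz$. All entries of $q$ and $z$ lie in $[1/4,2\rho]$, and they equal 1 for $i>n/4$. The numbers $\pi_i:=q_i/(2\rho\Gamma_{i,i})$ thus lie in $[0,1]$ and equal 1 for $i>n/4$. By (10), $\langle\pi,K\beta\rangle=0$, and so
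$$n\mathcal R(f_\beta)\ge\sum_i\pi_i\big(1-(K\beta)_i\big)\ge3n/4 .$$
The function $\langle2\rho z,\cdot\rangle$ has all margins at least 1, and its squared norm is at most $4\rho^2(4n+4\rho^2T)=O(n^{5/2})$. Hence $P^*<1/4$ for large $n$, and (1) fails. ■

The closest earlier lower bounds are of two kinds. Todd and Ye (1996) prove $\Omega(n^{1/3})$ iterations for a class of interior point methods. Kornowski and Shamir (2024) show that deterministic algorithms need $\tilde\Omega(\gamma^{-2/3})$ matrix-vector products to separate all samples, which is nearly $\sqrt n$ on their instances. Their model does not allow linear system solves, and neither result concerns outputs that may misclassify a constant fraction of the samples.

## 6. Conclusions

For $\lambda=n^{-3}$ and fixed $\varepsilon\le1/2$, the worst-case number of queries of a deterministic ridge solver, over all kernels with $k(x,x)\le1$, is now known up to logarithmic factors:

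- **Clipped duality gap.** It is $n^{1/3}$, by Theorems 5 and 10.
- **Ordinary duality gap.** It is $n^{1/2}$, by the classical interior point bound and Proposition 11.

A relaxation that was introduced for statistical reasons thus saves a polynomial factor in this model.

The upper bound covers Gaussian kernels, but the lower bounds use a linear kernel that is not normalized, and they apply only to deterministic solvers. The constants in Algorithm 1 were chosen for the proof, and we have not tested it experimentally. Several questions remain: *a)* What is the optimal dependence on $\varepsilon$? *b)* Does the separation persist for Gaussian kernels or for randomized solvers? *c)* Can decomposition methods also profit from deliberately abandoning a few samples?
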